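# Discrete-Time Stochastic Interpolants Can Converge in Polylogarithmically Many Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic interpolant may use any source distribution and any interpolation function. We ask whether this freedom can make its discrete-time sampler faster than a diffusion model, for which every sampling algorithm needs about $\sqrt d$ evaluations of an estimated score in dimension $d$. We show that the gain can be exponential. We construct one random interpolant, chosen without reference to the target or the step size, whose unmodified Euler–Maruyama sampler reaches total variation error $\varepsilon$ in $\varepsilon^{-3}\,\mathrm{polylog}\,d$ steps. This holds for every distribution on $d$ coordinates with values in a fixed finite alphabet and every $\varepsilon\ge d^{-1/2}$. The endpoints are independent, and the drift needs only inverse-polynomial mean-square accuracy. We also determine the cost of the injected noise. With diffusion coefficient $\epsilon$, the optimal number of steps over all target-independent interpolants with drift of the usual size is $\tilde\Theta(\epsilon d)$, throughout the range $\mathrm{polylog}(d)/d\le\epsilon\le1/\mathrm{polylog}(d)$.

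## 1. Introduction

Stochastic interpolants (Albergo & Vanden-Eijnden, 2023; Albergo et al., 2023) build a generative model in three stages. One chooses a random path from a source sample to a data sample, learns the associated drift by least squares, and integrates a differential equation. A Gaussian source and a linear path give a diffusion model. The attraction of the framework is that both choices are free.

Liu et al. (2025) analyzed the Euler–Maruyama sampler for a general source and a general, possibly nonlinear, path. When the endpoints are $O(\sqrt d)$ apart, they showed that $\tilde O(d^2/\varepsilon^2)$ steps suffice, and they asked for a better dependence on $d$. Later work has moved these bounds toward those known for diffusion models. That comparison has a floor: no sampler for a diffusion model can use fewer than $\tilde\Omega(\sqrt d)$ evaluations of an estimated score in the worst case (Xun & Price, 2026). This suggests keeping the sampler and optimizing the interpolant.

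> **How few Euler–Maruyama steps are possible if the interpolant is chosen well, but without knowledge of the target?**

The last condition is essential. If a transport map to the target is already known, it can serve as the coupling, and one step is enough.

Our interpolant sends each source point toward a random direction assigned to its data point, with a hidden random head start. The resulting SDE is stiff, since its posterior collapses onto one data point on the time scale $1/d$. A coarse grid cannot follow this collapse. We prove that it does not need to: the data point is selected earlier, while the dynamics are still slow, and a coarse grid preserves the selection.

**Our contributions.**

(i) We construct an interpolant satisfying the conditions of Liu et al. (2025) whose sampler has discretization error $\tilde O(\sqrt{\epsilon d/N}+1/(\epsilon d))$ after $N$ steps (Theorem 4.3). The same interpolant serves every target and every $N\le d^3$.

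(ii) Choosing $\epsilon$ gives the rate $N^{-1/3}\,\mathrm{polylog}\,d$ (Corollary 5.1). The sampler uses no distillation, learned coupling, adaptive steps or rejection.

(iii) We prove that every target-independent interpolant whose drift has the usual size $\tilde O(\sqrt d)$ needs $\tilde\Omega(\epsilon d)$ steps, on every schedule (Theorem 5.2). Our construction is therefore optimal at constant accuracy, up to logarithms.

As in the earlier analyses, an accurate drift estimate is an assumption. We do not show that this drift is easy to learn.

## 2. Related Works

**Stochastic Interpolants.** After Liu et al. (2025), Gentiloni Silveri et al. (2026) and Han (2026) refined the bounds for Brownian interpolants. Guan et al. (2026) obtained nearly linear dependence on $d$ for a smoothed flow matching sampler. Rectified flow (Liu, Gong & Liu, 2023) reduces the number of steps by retraining on a coupling learned from the target. We know of no earlier target-independent interpolant whose Euler–Maruyama sampler is proved to need $o(\sqrt d)$ steps for all targets, even on $\{-1,1\}^d$.

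**Convergence Analysis of Diffusion Models.** The Girsanov method of Chen et al. (2023) led to bounds that are nearly linear in $d$ (Benton et al., 2024). Xun & Price (2026) proved the $\tilde\Omega(\sqrt d)$ lower bound and asked about its extension to flow matching with other priors. Chen et al. (2026) and Wang & Zhang (2026) matched it with adaptive predictor–corrector samplers, and determined the trade-off with score accuracy. Our lower bound takes from those two papers the idea of hiding random sets of all sizes in one target and truncating their likelihood ratios. Here the sets are hidden by the sampler's own noise, and the interpolant is arbitrary.

**Ideas Used in the Construction.** Isolating one element by a random map goes back to Valiant & Vazirani (1986). Our selection mechanism is a dynamical form of the exponential race behind the Gumbel-max trick (Maddison et al., 2014). Flows that attract mass to each point in proportion to its weight appear in gravitational allocation (Chatterjee et al., 2010) and in Poisson flow models (Xu et al., 2022).

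## 3. Preliminaries: Stochastic Interpolants

Let $x_0\sim\rho_0$, $x_1\sim\rho_1$ and $z\sim\mathcal N(0,I_d)$ be independent. A stochastic interpolant is
$$x_t=I(t,x_0,x_1)+\gamma(t)z,\qquad t\in[0,1].$$
The function $I$ is twice continuously differentiable, equals $x_0$ at $t=0$ and $x_1$ at $t=1$, and satisfies
$$\|\partial_tI(t,x_0,x_1)\|\le C_I\|x_0-x_1\|.\tag{1}$$
The scale $\gamma\ge0$ vanishes exactly at the endpoints, and $\gamma^2\in C^2[0,1]$. Write $\rho(t,\cdot)$ for the density of $x_t$. For $\epsilon>0$, the SDE $dX_t=b_F(t,X_t)\,dt+\sqrt{2\epsilon}\,dW_t$ has these marginals, where
$$b_F(t,y)=\mathbb E[\partial_tI+\dot\gamma z\mid x_t=y]+\epsilon\nabla\log\rho(t,y).$$

Given an estimate $\hat b_F$ and times $0<t_0<\dots<t_N\le1$, the sampler of Liu et al. (2025) is
$$\hat X_{k+1}=\hat X_k+h_k\hat b_F(t_k,\hat X_k)+\sqrt{2\epsilon h_k}\,w_k,\qquad h_k=t_{k+1}-t_k,\tag{2}$$
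with independent standard Gaussian vectors $w_k$. We call an interpolant *target-independent* if $(\rho_0,I,\gamma)$ is chosen, possibly at random, without reference to $\rho_1$.

**Connection with Diffusion Models.** If $\rho_0$ is standard Gaussian and $I=(1-t)x_0+tx_1$, then $b_F$ is determined by the score of a Gaussian blur of $\rho_1$. The $\tilde\Omega(\sqrt d)$ lower bound concerns these scores and holds at every inverse-polynomial accuracy. The hard instances of Wang & Zhang (2026) are blurs of distributions on sign vectors, so binary data already exhibit the obstruction.

## 4. Main Results

**Assumption 4.1.** The target $\rho_1$ is supported on $\mathcal A^d$, for a fixed finite set $\mathcal A\subset[-1,1]$ with $|\mathcal A|\ge2$.

There is no restriction on the dependence between coordinates. Constants may depend on $\mathcal A$, and $d$ is sufficiently large. We write $[y]$ for the result of rounding each coordinate of $y$ to $\mathcal A$.

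**Assumption 4.2.** The estimate satisfies
$$\sum_{k=0}^{N-1}h_k\,\mathbb E\|\hat b_F(t_k,x_{t_k})-b_F(t_k,x_{t_k})\|^2\le\varepsilon_{b_F}^2 .$$

This is the accuracy assumption of Liu et al. (2025). If the interpolant is random, the estimate may depend on it arbitrarily, and the expectation includes its randomness.

**The Interpolant.** Put
$$\Lambda=\log^2d,\qquad n=1+\lceil\log|\mathcal A|\rceil,\qquad M=\lceil e^{(n+5)d}\rceil,\qquad V=4(2n+7).$$

*Source.* Take the rotation-invariant density
$$\rho_0(y)\propto(1+\|y\|^2)^{-d/2}e^{-\|y\|^2/(2d)}.$$
Its radius has size $\sqrt d$ and fluctuates on that same scale. The radial errors of Euler steps will therefore be harmless.

*Codebook.* For each index $i=(x,l)\in\mathcal A^d\times\{1,\dots,M\}$, draw a uniform unit vector $c_i$, and write $x^{(i)}=x$. It suffices that these vectors be $(\lceil\Lambda\rceil+1)$-wise independent. They are drawn once, before training.

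*Motion.* Fix a smooth $\vartheta:[0,\infty)\to[0,1]$ that is $0$ on $[0,1]$ and $1$ on $[2,\infty)$. Let $\Phi^c_S$ be the time-$S$ flow of
$$U_c(y)=\vartheta(\|y\|)\Big(\|y\|c-\frac{\langle c,y\rangle}{\|y\|}\,y\Big).$$
This flow turns $y$ toward $c$ and preserves its norm.

*Path.* Draw $l$ uniformly and set $i=(x_1,l)$. Draw a head start $\xi$ with density $g(\xi)\propto\operatorname{sech}(\Lambda\xi)$ on $[-n-4,\,2n+10]$. Let $S_t=V(t-\frac14)$, and fix a smooth $\alpha$ with $\alpha(0)=0$ and $\alpha=1$ on $[\frac14,1]$. Define
$$J_t=\begin{cases}\Phi^{c_i}_{\alpha(t)(S_t+\xi)}(x_0),&t\le\frac12,\\[2pt] J_{1/2}+(2t-1)(x_1-J_{1/2}),&t\ge\frac12.\end{cases}\tag{3}$$

To obtain $I$, we read $(l,\xi)$ from the fine digits of $\|x_0\|$ and smooth the result (Appendix A). We use $\gamma(t)=\sqrt{at(1-t)}$ with $a=d^{-100}$. Condition (1) holds with $C_I=O(1)$. The moments $\mathbb E\|x_0-x_1\|^8$ and $\sup_t\mathbb E\|\partial_t^2I\|^2$ are finite, as Liu et al. (2025) require.

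The schedule is uniform on $[\frac14,\frac12]$ and crosses the straight part in one step:
$$t_k=\tfrac14+kh\quad(0\le k<N),\qquad h=\frac1{4(N-1)},\qquad t_N=1.\tag{4}$$

**Theorem 4.3.** *Let $0<\epsilon\le\log^{-20}d$ and $2\le N\le d^3$. Run (2) for the interpolant above, on the schedule (4), from $\hat X_0\sim\rho_0$. Let $\hat\rho$ be the law of $[\hat X_N]$ given the codebook. Under Assumptions 4.1 and 4.2,*
$$\mathbb E\,\mathrm{TV}(\rho_1,\hat\rho)\le(\log d)^C\left[\sqrt{\frac{\epsilon d}{N}}+\frac1{\epsilon d}+\frac{\sqrt{dN}}{\epsilon}\,\varepsilon_{b_F}\right],$$
*where the expectation is over the codebook.*

The first term is the discretization error before a data point is selected. The second accounts for competitors that interfere after the selection. The third is the estimation error. The errors of starting at $t_0=\frac14$ and of the last step are included.

**Proof Sketch of Theorem 4.3.**

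**Step One: Reducing the Drift to a Race.** The drift is a posterior average of fields pointing toward the codewords. Codewords of tiny weight cancel by rotational symmetry. The others have scaled weights $q_i$, normalized so that $q_i\approx1$ means posterior probability about $1/d$. Because the head start is spread over a width $1/\Lambda$, we obtain the tail bound $\sum_i\mathbb P(q_i>u)=\tilde O(1/u)$ for $1\le u\le d$ at source points, whatever the target.

**Step Two: Following the SDE until a Leader Appears.** The drift increases $\log q_i$ at a rate of about $q_i$. The noise gives it a variance of about $\epsilon d$ per unit time. We apply Girsanov's theorem only until some weight exceeds a level $A$ slightly above $\epsilon d$. Up to then, the squared discretization error is $\tilde O(\epsilon dh)$.

**Step Three: The Leader Wins.** Above $A$, the drift dominates the noise. Both the SDE and its discretization then converge to the leader, although their paths differ. The SDE samples correctly, so the leader has nearly the correct law. Finally, symmetry about the leader's codeword shows that the discrete chain stays where Assumption 4.2 controls the estimate. Appendices B and C contain the proof.

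## 5. Noise Design for Faster Convergence

The choice $\epsilon=N^{1/3}/d$ balances the first two terms in Theorem 4.3.

**Corollary 5.1.** *There are constants $C_1,C_2$ with the following property. Let $d^{-1/2}\le\varepsilon\le1$, and take*
$$N=\lceil\varepsilon^{-3}\log^{C_1}d\rceil,\qquad\epsilon=N^{1/3}/d .$$
*If $\varepsilon_{b_F}\le(\varepsilon/d)^{3/2}\log^{-C_2}d$, then $\mathbb E\,\mathrm{TV}(\rho_1,\hat\rho)\le\varepsilon$.*

For an arbitrary target on $[-1,1]^d$, one can round the training data to a fixed mesh $\delta$. The corollary then gives expected $W_1$ error at most $(\delta+2\varepsilon)\sqrt d$.

**A Lower Bound for Every Interpolant.** A small diffusion coefficient is necessary. Fix any target-independent interpolant, schedule and initial law. Let $\rho^x$ and $b^x$ be the density and drift when the target is the point $x$. For $2<p\le\infty$, say that the drift has *$L^p$ size at most $D$* if there are fields $g_k$ and deterministic numbers $D_k$ with
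$$\|b^x(t_k,\cdot)-g_k\|_{L^p(\rho^x(t_k))}\le D_k\quad\text{for all }x\in\mathcal A^d,\qquad\sum_kh_kD_k^2\le D^2 .$$

**Theorem 5.2.** *Suppose the drift has $L^p$ size at most $D$ and $N\le c\,\epsilon d^2/D^2$, for a sufficiently small absolute constant $c$. Then there are a target on $\mathcal A^d$ and an estimate with $\varepsilon_{b_F}\le10De^{-p/2}$ for which $\mathbb E\,\mathrm{TV}(\rho_1,\hat\rho)\ge\frac13$. If $p=\infty$, the estimate is the exact drift.*

For $p=\log^2d$, the factor $e^{-p/2}$ is smaller than every inverse power of $d$. Our interpolant has size $O(\sqrt d\log^4d)$ for this $p$ (Lemma A.1), so the two theorems match.

**Corollary 5.3.** *Consider target-independent interpolants and schedules whose drift has $L^{\log^2d}$ size at most $\sqrt d\log^5d$. Let $N^*$ be the least number of steps with which one of them achieves $\mathbb E\,\mathrm{TV}\le\frac14$ for every target on $\mathcal A^d$ and every estimate with $\varepsilon_{b_F}\le d^{-2}$. For a sufficiently large constant $C$ and $\log^Cd/d\le\epsilon\le\log^{-20}d$,*
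$$N^*=\tilde\Theta(\epsilon d).$$

**Comparison to a Constant Diffusion Coefficient.** Liu et al. (2025) focus on $\epsilon=\Theta(1)$, $\gamma^2=at(1-t)$ and $h_k=O(\gamma(t_k)^2)$. Suppose also that $a=\Theta(1)$, $C_I=O(1)$ and $\|x_0\|_{L^p}=O(\sqrt d)$, with $p=\log^2d$. Jensen's inequality gives $D_k=O(\sqrt d/\gamma(t_k))$. Theorem 5.2 then forces
$$N=\Omega\Big(d\Big/\log\frac1{t_0(1-t_N)}\Big).$$
In that regime, no source or interpolation function can bring their $d^2$ below $d$, up to this logarithm.

**Comparison to Diffusion Models Results.** The samplers of Chen et al. (2026) and Wang & Zhang (2026) use $\tilde O(\sqrt d+\epsilon d)$ evaluations at diffusion coefficient $\epsilon$, in their time scale. Our results separate the two terms. The term $\sqrt d$ can be removed by changing the interpolant. For the Euler–Maruyama sampler with drift of the usual size, the term $\epsilon d$ cannot. Their samplers tolerate larger estimation errors than ours and depend only polylogarithmically on $1/\varepsilon$.

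## 6. Conclusion and Future Directions

The choice of interpolant alone can reduce the worst-case number of sampling steps from polynomial to polylogarithmic in the dimension. At constant accuracy, the remaining cost is set by the injected noise.

The result is asymptotic, and its logarithmic factors are large. It bounds total variation after rounding, not KL divergence. We do not claim that the power $\varepsilon^{-3}$ or the dependence on $\varepsilon_{b_F}$ is optimal. Most importantly, the random codebook discards the geometry of the data, which may make the drift hard to learn. It would be valuable to obtain a similar rate from an interpolant that retains this geometry.

## References

- Albergo, M. S. and Vanden-Eijnden, E. Building normalizing flows with stochastic interpolants. ICLR, 2023.
- Albergo, M. S., Boffi, N. M., and Vanden-Eijnden, E. Stochastic interpolants: A unifying framework for flows and diffusions. arXiv:2303.08797, 2023.
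- Benton, J., De Bortoli, V., Doucet, A., and Deligiannidis, G. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR, 2024.
- Chatterjee, S., Peled, R., Peres, Y., and Romik, D. Gravitational allocation to Poisson points. *Annals of Mathematics*, 2010.
- Chen, F., Chen, S., Chewi, S., Lu, J., Wang, L., and Zhang, M. S. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.
- Chen, S., Chewi, S., Li, J., Li, Y., Salim, A., and Zhang, A. R. Sampling is as easy as learning the score. ICLR, 2023.
- Gentiloni Silveri, M., Conforti, G., and Durmus, A. Diffusion flow matching: Dimension-improved KL bounds and Wasserstein guarantees. arXiv:2606.16610, 2026.
- Guan, Y., Balasubramanian, K., and Kasiviswanathan, S. P. Counterfactual generation via flow matching: Coupling-sensitive end-to-end rates. arXiv:2610.01193, 2026.
- Han, Z. Displacement moments and path-terminal separation in Brownian interpolant sampling. arXiv:2610.37413, 2026.
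- Liu, X., Gong, C., and Liu, Q. Flow straight and fast. ICLR, 2023.
- Liu, Y., Chen, Y., Hu, R., and Huang, L. Finite-time analysis of discrete-time stochastic interpolants. ICML, 2025.
- Maddison, C. J., Tarlow, D., and Minka, T. A* sampling. NeurIPS, 2014.
- Schmidt, J. P., Siegel, A., and Srinivasan, A. Chernoff–Hoeffding bounds for applications with limited independence. *SIAM Journal on Discrete Mathematics*, 1995.
- Trevisan, D. Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients. *Electronic Journal of Probability*, 2016.
- Valiant, L. G. and Vazirani, V. V. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 1986.
- Wang, S. and Zhang, X. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.
- Xu, Y., Liu, Z., Tegmark, M., and Jaakkola, T. Poisson flow generative models. NeurIPS, 2022.
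- Xun, Z. and Price, E. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

# Appendices

- **Appendix A** completes the construction and reduces it to a model with explicit densities.
- **Appendix B** bounds the posterior weights and the drift.
- **Appendix C** proves the results of Sections 4 and 5.

## Notations

The constants $c,C>0$ depend only on $\mathcal A$. A quantity is *negligible* if it is $O(e^{-c\Lambda})$. It remains so after multiplication by any fixed power of $d$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

For $y\ne0$ put
$$R=\|y\|/\sqrt d,\qquad m_i=\langle c_i,y\rangle/\|y\|,\qquad\zeta_i=\operatorname{artanh}m_i.$$
We use the shells $\mathcal R=\{1/\Lambda\le R\le\Lambda\}$ and $\mathcal R'=\{2/\Lambda\le R\le\Lambda/2\}$.

## A. Supplementary Details for Section 4

### A.1. The Ideal Model

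For the analysis, let $\rho_1'=(1-e^{-d})\rho_1+e^{-d}\,\mathrm{Unif}(\mathcal A^d)$ and $\mu_i=\rho_1'(x^{(i)})/M$. Then
$$\tfrac12e^{-(2n+5)d}\le\mu_i\le e^{-(n+5)d}.\tag{5}$$
The *ideal model* is the path (3) with $i\sim\mu$, $x_0$ and $\xi$ independent, and with no latent noise.

Under $\rho_0$, the variable $R$ has density
$$\varrho(R)\propto R^{-1}\big(1+1/(dR^2)\big)^{-d/2}e^{-R^2/2},$$
with normalizing constant of order one. Gaussian and beta integrals give
$$\|R+1/R\|_{L^p}\le C\sqrt p\qquad(1\le p\le d/4).\tag{6}$$
Hence $x_0\in\mathcal R'$ w.o.p. Also $|(\log\varrho)'|\le3\Lambda^3$ on $\mathcal R$.

Independently of $R$, each $\zeta_i$ has density $f_0\propto\operatorname{sech}^{d-1}$, with $f_0(0)\asymp\sqrt d$. For $\|y\|\ge2$, the flow of $U_{c_i}$ satisfies $\dot m_i=1-m_i^2$. It therefore translates $\zeta_i$ at unit speed. For $t\in[\frac14,\frac12]$, the density of $J_t$ given $i$ is
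$$p^i_t(y)=\rho_0(y)\,\mathbb E_\xi(\cosh S-m_i\sinh S)^{1-d},\qquad S=\vartheta(\|y\|)(S_t+\xi).\tag{7}$$
For $\|y\|\ge2$ this equals $\rho_0(y)\ell_t(\zeta_i)$, where
$$\ell_t(\zeta)=f(\zeta-S_t)/f_0(\zeta),\qquad f=f_0*g.$$
By (7), $\log\ell_t$ and its first two derivatives in $m=\tanh\zeta$ are $O(d)$, as is $\partial_t\partial_m\log\ell_t$.

Put $p_t=\sum_i\mu_ip_t^i$ and $\pi_i=\mu_ip_t^i/p_t$. The ideal drift is
$$\beta=V\sum_i\pi_iU_{c_i}+\epsilon\nabla\log p_t\qquad(\tfrac14\le t<\tfrac12),$$
$$\beta(\tfrac12,y)=2\Big(\sum_i\pi_ix^{(i)}-y\Big)+\epsilon\nabla\log p_{1/2}(y).\tag{8}$$
For $t<\frac12$ it is smooth with linear growth, and $p_t$ solves its Fokker–Planck equation. By the superposition principle (Trevisan, 2016), a continuous probability solution of this equation with integrable drift is the marginal flow of a weak solution of the SDE. That solution is unique here. Thus
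$$dX_t=\beta(t,X_t)\,dt+\sqrt{2\epsilon}\,dW_t,\qquad X_{1/4}\sim p_{1/4},\tag{9}$$
has $X_t\sim p_t$ on $[\frac14,\frac12]$.

On $\mathcal R$, and for $t<\frac12$, we have $\beta=\beta_0+\sum_i\pi_iu_i$, where
$$\beta_0=\epsilon\nabla\log\rho_0,\qquad u_i=\big(V+\epsilon\|y\|^{-2}\partial_m\log\ell_t\big)U_{c_i}.$$
For $\epsilon\le\Lambda^{-10}$, these fields satisfy, on $\mathcal R$,
$$\|\beta_0\|\le2\epsilon\Lambda\sqrt d,\qquad\|\nabla\beta_0\|\le C\epsilon\Lambda^2,\qquad\|u_i\|\le C\Lambda\sqrt d.\tag{10}$$

### A.2. The Interpolation Function

Both formulas in (3) are defined near $t=\frac12$ and agree at that time. Pass from the first to the second with a smooth cutoff on $[\frac12-d^{-4},\frac12]$. The speed remains at most $C(\|x_0\|+\|x_1\|)$, and the acceleration is at most $Cd^4$ times this bound. Positions and velocities at the times (4) are unchanged, with the velocity at $\frac12$ given by the second formula.

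Let $\omega$ be the fractional part of $e^d\|x_0\|$. Set $l=1+\lfloor M\omega\rfloor$, and let $\xi$ be the quantile of $g$ at the fractional part of $M\omega$. These functions are smooth away from a locally finite family of spheres. Use the index $i=([x_1],l)$.

Choose a smooth $\eta(x_0,x_1)\in[0,1]$ that vanishes in three regions:

- near those spheres and near $x_0=0$;
- where $x_1$ is not close to $\mathcal A^d$;
- where $\|x_0-x_1\|\le\frac14(\|x_0\|+\|x_1\|)$.

The inequality $\|x_0-x_1\|\le\frac12(\|x_0\|+\|x_1\|)$ requires an angle of at most $60^\circ$, which has probability at most $e^{-cd}$. We can therefore arrange that $\mathbb P(\eta(x_0,x)=1)\ge1-e^{-cd}$ for every $x\in\mathcal A^d$. Define
$$I=\eta J_t+(1-\eta)\big((1-t)x_0+tx_1\big).$$
This function is smooth, has the required endpoints and moments, and satisfies (1) with $C_I=O(1)$.

**Lemma A.1.** *Let $\epsilon\le1$ and $N\le d^3$. For every codebook, target and $k<N$, there is a set $G_k$ with $p_{t_k}(G_k^c)\le d^{-30}$ on which*
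$$\rho(t_k)\ge p_{t_k}/2,\qquad\|b_F-\beta\|\le d^{-10}.$$
*Moreover, $b_F$ has $L^\Lambda$ size at most $C\Lambda^2\sqrt d$.*

*Proof.* Fix a grid time. Let $p^\gamma,\beta^\gamma$ be the density and drift of the ideal model with $\gamma z$ added. If $\phi_\gamma$ is the density of $\gamma z$, then
$$p^\gamma=p*\phi_\gamma,\qquad p^\gamma\beta^\gamma=(p\beta-\gamma\dot\gamma\nabla p)*\phi_\gamma.$$
Formula (7) gives $\|\nabla p\|_1+\|\nabla(p\beta)\|_1\le Cd^3$. Convolution changes a function $F$ by at most $\gamma\sqrt d\,\|\nabla F\|_1$ in $L^1$. So $(p^\gamma,p^\gamma\beta^\gamma)$ is within $d^{-46}$ of $(p,p\beta)$ in $L^1$.

The density of $\|x_0\|$ has bounded variation. Replacing $\omega$ by an independent uniform variable therefore changes the law of $(\lfloor e^d\|x_0\|\rfloor,\omega)$ by $O(e^{-d})$. We can thus couple the actual and ideal positions and velocities to within $Ce^{-d}$, except with probability $e^{-cd}$. This exception includes the cutoff $\eta$ and the change of target. Velocities have second moment $O(d)$, and $1/\gamma$ is polynomial in $d$. Hence $(\rho,\rho b_F)$ is within $e^{-cd}$ of $(p^\gamma,p^\gamma\beta^\gamma)$ in $L^1$.

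Now $p(\rho<p/2)\le2\|\rho-p\|_1$. Also $\|\beta\|\le C\sqrt d(R+1/R)\le d$ w.o.p. Where $\rho\ge p/2$ and $\|\beta\|\le d$,
$$p\|b_F-\beta\|\le2\|\rho b_F-p\beta\|+2d|\rho-p|.$$
Markov's inequality gives $G_k$.

For the last claim, take a point target. The drift $\beta^\gamma$ is a conditional expectation of a vector of norm at most $C\sqrt d(R+1/R)$. By (6), its norm exceeds $C\Lambda^2\sqrt d$ with probability at most $e^{-\Lambda^4}$. The $e^{-cd}$ comparison transfers this tail bound to $b_F$, up to constants. Finally $\|b_F\|_{L^{2\Lambda}}\le d^{52}$ by Jensen's inequality. Cauchy–Schwarz shows that the exceptional event contributes $o(1)$ to the $L^\Lambda$ norm. ∎

## B. Bounding the Weights and the Drift

In this appendix and in Appendices C.1–C.3, put
$$\kappa=\epsilon d,\qquad A=\kappa\Lambda^4.$$
We assume that $\epsilon\le\Lambda^{-10}$, $\kappa\ge1$ and $\kappa h\le\Lambda^{-10}$. Theorem 4.3 is trivial if either of the last two conditions fails.

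### B.1. Useful Lemmas

**Lemma B.1.** *Let $P,P'$ be the laws of two SDEs with the same initial law, noise $\sqrt{2\epsilon}\,dW$, and progressive drifts $v,v'$. Assume uniqueness up to stopping times. Then*
$$\mathrm{TV}(P,P')\le C\,\mathbb E_P\min(1,\sqrt{\mathcal E}),\qquad\mathcal E=\frac1{2\epsilon}\int\|v_t-v_t'\|^2dt.$$

*Proof.* Stop when the integral defining $\mathcal E$ reaches $1$. Up to that time, Girsanov's theorem gives the density $L=\exp(\mathsf M-\langle\mathsf M\rangle/2)$, where $\mathsf M$ is the terminal value of a martingale with $\langle\mathsf M\rangle=\min(1,\mathcal E)$. For every event $B$,
$$P(B)-P'(B)\le P(\mathcal E\ge1)+\mathbb E(1-L)_+\le P(\mathcal E\ge1)+\mathbb E|\mathsf M|+\tfrac12\mathbb E\langle\mathsf M\rangle.$$
Apply the Burkholder–Davis–Gundy (BDG) inequality. ∎

**Lemma B.2.** *We have $f\le\Lambda$. Outside $[-\frac14,\frac14]$, both $f$ and its total mass are negligible. On $[-n-3,2n+9]$,*
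$$f\ge e^{-C\Lambda},\qquad|f'|\le2\Lambda f,\qquad|f''|\le2\Lambda^2f.$$

*Proof.* The first two statements follow from $g\le\Lambda$ and the tails of $g$ and $f_0$. Without truncation of $g$, the displayed bounds hold with $1$ in place of $2$, because $|\operatorname{sech}'|,|\operatorname{sech}''|\le\operatorname{sech}$. The stated interval is at distance $1$ from the truncation points. There, truncation changes $f,f',f''$ by $O(e^{-cd})$. ∎

In particular, the displayed bounds apply to $f(\zeta-S_t)$ whenever $\zeta\in[n+4,2n+9]$ and $t\in[\frac14,\frac12]$.

### B.2. Bounds on the Posterior Weights

Define $\zeta_i^*>0$ by $\mu_i/f_0(\zeta_i^*)=e^{-\Lambda^2}$. By (5), $\zeta_i^*\in[n+5,2n+6]$. Below this threshold an index has tiny weight:
$$\mu_i\ell_t(\zeta)\le\Lambda e^{-\Lambda^2}\qquad(\zeta\le\zeta_i^*).\tag{11}$$
For $\zeta\ge0$ this follows from $f\le\Lambda$. For $\zeta<0$, formula (7) and $S\ge-n-4$ give $\ell_t\le e^{(n+4)d}$, and (5) applies.

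Fix a smooth nondecreasing $\psi$ with $\psi(u)=u$ for $u\le-1$ and $\psi(u)=0$ for $u\ge0$. For a large constant $K$, put
$$\chi_i(\zeta)=\exp\psi\big(Kd(\tanh\zeta-\tanh\zeta_i^*)\big),$$
$$Z_t=\sum_i\mu_i\int f(\zeta-S_t)(1-\chi_i(\zeta))\,d\zeta\le1,\qquad F_i(t)=f(\zeta_i^*-S_t).$$
Let $\varphi:\mathbb R\to[n+4,2n+9]$ be smooth, nondecreasing, constant near $\pm\infty$, and equal to the identity on $[n+\frac92,2n+8]$. The *scaled weights* are
$$q_i(t,y)=\frac d{Z_t}\,\mu_i\,\ell_t(\varphi(\zeta_i))\,\chi_i(\zeta_i),\qquad Q=\sum_iq_i,\qquad Q_{-i}=Q-q_i.$$

**Lemma B.3.** *If $K$ is large enough, the following hold for $t\in[\frac14,\frac12]$.*

1. *$Z_t\ge e^{-C\Lambda}$, $\sum_i\mu_iF_i\le C\Lambda Z_t$, and $|\dot Z_t|\le C\Lambda Z_t$.*
2. *If $\zeta_i\le n+\frac92$, then $q_i\le\mu_ie^{-d}$, and this remains true if $\varphi$ is omitted from the definition. If $\zeta_i\ge2n+\frac{13}2$, then $q_i\ge e^{d/4}$. If $1\le q_i\le d$, then $0\le\zeta_i-\zeta_i^*\le3\Lambda^2/d$.*
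3. *For fixed $y$, we have $\mathbb E\min(q_i,e^\Lambda)\le C\Lambda^2\mu_iF_i/Z_t$. These bounds sum to at most $C\Lambda^3$.*
4. *On $\mathcal R$, we have $|\partial_t\log q_i|\le C\Lambda$, $\|\nabla\log q_i\|\le C\Lambda\sqrt d$, and $|\Delta\log q_i|\le C\Lambda^2d$.*

*Proof.* (1) On $[\zeta_i^*-2/\Lambda,\zeta_i^*-1/\Lambda]$ we have $1-\chi_i\ge\frac12$ and $f(\zeta-S_t)\ge cF_i$. This gives the first two bounds. On $[n+4,\zeta_i^*]$ we have $\chi_i\le Ce^{-cd(\zeta_i^*-\zeta)}$, and below this interval $\chi_i\le e^{-d}$. Lemma B.2 then gives
$$\int_{-\infty}^{\zeta_i^*}f(\zeta-S_t)\chi_i\,d\zeta\le CF_i/d.\tag{12}$$
Integration by parts gives $\dot Z_t=-V\sum_i\mu_i\int f(\zeta-S_t)\chi_i'$. Since $0\le\chi_i'\le Cd\chi_i\mathbf 1\{\zeta\le\zeta_i^*\}$, the third bound follows from (12).

(2) The first statement follows from $\ell_t\le e^{Cd}$ by choosing $K$ large. For the others, use (11), the lower bounds on $f$ and $Z_t$, and the fact that $-(\log f_0)'\ge0.9d$ on $[n+4,\infty)$.

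(3) For fixed $y$, the variable $\zeta_i$ has density $f_0$. By (12) and Lemma B.2, the range $\zeta_i\le\zeta_i^*+3\Lambda^2/d$ contributes at most $C\Lambda^2\mu_iF_i/Z_t$. The remaining range has probability at most $\mu_ie^{-\Lambda^2}$. Its contribution is smaller, because $F_i\ge e^{-C\Lambda}$. Sum using part 1.

(4) The time derivative is bounded by Lemma B.2 and part 1. The first two derivatives of $\log q_i$ in $m_i$ are $O(d)$ and $O(d^2)$. Also $\|\nabla m_i\|\le1/\|y\|$ and $|\Delta m_i|\le d/\|y\|^2$. ∎

Let $\bar u_i$ be $u_i$ with $\partial_m\log\ell_t$ evaluated at $\varphi(\zeta_i)$. It obeys (10). On $\mathcal R$ it also satisfies $\|\nabla\bar u_i\|\le\Lambda^C$ and $\|\partial_t\bar u_i\|\le\Lambda^C\sqrt d$. Define the reduced drift
$$\beta^\flat=\beta_0+\frac{\sum_iq_i\bar u_i}{d+Q}.$$

**Lemma B.4.** *There is a random function $r(t,y)\ge0$ on $\mathcal R$ such that $\mathbb E[r(t,y)^2\mid c_j]\le e^{-\Lambda^2/2}$ for all $t,y,j$, and $p_t\ge(1-r)Z_t\rho_0$. Wherever $Q\le e^\Lambda$,*
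$$\Big|\frac{d\,p_t}{Z_t\rho_0}-d-Q\Big|\le r,\qquad\text{and, if }t<\tfrac12,\qquad\|\beta-\beta^\flat\|\le r.$$

*Proof.* Put $a_i=\mu_i\ell_t(\zeta_i)(1-\chi_i(\zeta_i))$. Then $\sum_i\mathbb Ea_i=Z_t$. Also $\mathbb E[a_iu_i]=0$, because given $\zeta_i$ the component of $c_i$ orthogonal to $y$ is symmetric. Set
$$r=\frac{d^2}{Z_t}\Big(\Big|\sum_ia_i-Z_t\Big|+\Big\|\sum_ia_iu_i\Big\|\Big)+e^{-d/2}.$$
By (11), $a_i\le\Lambda e^{-\Lambda^2}$ and $\sum_i\mathbb Ea_i^2\le\Lambda e^{-\Lambda^2}$. Given $c_j$, the other codewords are pairwise independent. This proves the moment bound. The lower bound follows from $p_t\ge\rho_0\sum_ia_i$.

If $Q\le e^\Lambda$, then all $\zeta_i\le2n+8$. By Lemma B.3(2), the weights $(d/Z_t)\mu_i\ell_t(\zeta_i)$ then equal $(d/Z_t)a_i+q_i$, with total error at most $e^{-d}$. This gives the density estimate. If $r\le d$, the error in the denominator is at most $2$, and division gives the drift estimate. If $r>d$, use (10). ∎

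We set $r=0$ outside $\mathcal R$. In particular,
$$p_t\le3Z_t\rho_0\qquad\text{on }\mathcal R\cap\{Q\le d,\ r\le1\}.\tag{13}$$

### B.3. Bounds over Short Time Intervals

**Lemma B.5.** *Fix the codebook and let $dY=v_t\,dt+\sqrt{2\epsilon}\,dW$. Let $\sigma\le\sigma'$ be stopping times such that $Y\in\mathcal R$ between them, $\sigma'-\sigma\le T$, and $\sqrt d\int_\sigma^{\sigma'}\|v_t\|dt\le\lambda$. Suppose that*
$$\delta:=\Lambda^3(\lambda+\sqrt{\kappa T})\le1.$$
*For any index set $\mathcal J$, with conditional probability at least $1-e^{-\Lambda}$ given the past at $\sigma$,*
$$\sup_{\sigma\le t\le\sigma'}\sum_{j\in\mathcal J}|q_j(t,Y_t)-q_j(\sigma,Y_\sigma)|\le\delta\sum_{j\in\mathcal J}q_j(\sigma,Y_\sigma).$$

*Proof.* Apply Itô's formula and Lemma B.3(4) to $\log q_j$. The finite-variation part is at most $C\Lambda\lambda+C\Lambda^2\kappa T$. The martingale part has quadratic variation at most $C\Lambda^2\kappa T$, so its supremum is sub-Gaussian. The conditional $L^\Lambda$ norm of $\sup_t|q_j(t,Y_t)/q_j(\sigma,Y_\sigma)-1|$ is therefore at most $C\Lambda^2(\lambda+\sqrt{\kappa T})\le\delta/e$. Sum by Minkowski's inequality and apply Markov's inequality. ∎

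## C. Omitted Proofs in Sections 4 and 5

### C.1. Bounds before a Leader Appears

Let $\bar h$ be a multiple of $h$ between $\frac12A^{-1}\Lambda^{-6}$ and $A^{-1}\Lambda^{-6}$. The *check times* are the times $\frac14+j\bar h\le\frac12$. There are $O(A\Lambda^6)$ of them.

Along the SDE (9), let $\tau$ be the first check time at which some $q_i\ge A$. The *leader* $\iota$ is the first such index in a fixed order. If there is none, put $\tau=\frac12$ and choose $\iota$ arbitrarily. Write $\lfloor t\rfloor$ for the last grid time not exceeding $t$, and define
$$\mathcal E_{\rm disc}=\frac1{2\epsilon}\int_{1/4}^\tau\|\beta(t,X_t)-\beta(\lfloor t\rfloor,X_{\lfloor t\rfloor})\|^2dt.$$
Probabilities below include the codebook.

**Lemma C.1.** *The initialization error $\mathbb E\,\mathrm{TV}(p_{1/4},\rho_0)$ is negligible. W.o.p., at time $\tau$ we have $q_\iota\ge A$, $Q\le d$, $r\le1$ and $X_\tau\in\mathcal R'$. Moreover,*
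$$\mathbb E\min(1,\mathcal E_{\rm disc})\le\Lambda^C\kappa h.$$

*Proof.* At $t=\frac14$ we have $S_t=0$, so $1-Z_t$ and all $F_i$ are negligible. Lemma B.4 gives the first claim. Lemma B.3(3) then shows that $\tau>\frac14$ w.o.p.

At any fixed time, we can generate $X_t$ by drawing $j\sim\mu$ and then a point from $p_t^j$. This point depends on the codebook only through $c_j$. It follows that the events below hold w.o.p.

- At every grid time, $X_t\in\mathcal R'$ and $r\le d^{-20}$. Also $\int r(t,X_t)^2dt\le d^{-40}$. These follow from (6) and Lemma B.4.
- Some $q_i\ge A$ at the last check time. Indeed, $\zeta_j-S_t$ has density $f$ there, and $S_t=2n+7-o(1)$. Apply Lemma B.3(2).
- At every check time with $\max_iq_i<A$, we have $Q\le2\Lambda A$.

For the third event we use the symmetric-polynomial argument of Schmidt et al. (1995). Put $k=\lceil\Lambda\rceil$. Given $j$, $c_j$ and the point, the variables $\min(q_i/A,1)$ with $i\ne j$ are $k$-wise independent. Their total mean is at most $C\Lambda^3/A\le1$. Their $k$-th elementary symmetric polynomial has mean at most $1/k!$, and is at least $1$ when their sum is at least $k$. The index $j$ adds at most $A$ to $Q$.

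Starting from a check time before $\tau$, stop at the next check time. Stop earlier if $Q=5\Lambda A$, if the path leaves $\mathcal R$, or if $\int r^2$ exceeds $d^{-40}$. By (10) and Lemma B.4, Lemma B.5 applies with $T=\bar h$ and $\lambda=C\Lambda^2A\bar h$. The path moves by less than $1$ w.o.p., so it does not leave $\mathcal R$. Hence $Q\le4\Lambda A\le d$ throughout $[\frac14,\tau]$, w.o.p.

Now apply Lemma B.5 to one grid step, with $\lambda=C\Lambda^2Ah$. This gives $\delta\le\Lambda^C\sqrt{\kappa h}$. The displacement in the step is also at most $\Lambda^C\sqrt{\kappa h}$ w.o.p. The change in $\beta^\flat-\beta_0$ is at most
$$\frac{C\Lambda}{\sqrt d}\sum_i|q_i(t)-q_i(t_k)|+\frac{Q(t_k)}d\max_i\|\bar u_i(t)-\bar u_i(t_k)\|\le\Lambda^C\sqrt{\kappa h}\,\frac{Q(t_k)}{\sqrt d},$$
with all functions evaluated along the path. By (10), the change in $\beta_0$ is at most $\Lambda^C\epsilon\sqrt{\kappa h}$. Thus, w.o.p.,
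$$\mathcal E_{\rm disc}\le\Lambda^Ch\Big(\kappa+\sum_kh\,\big[Q^2\mathbf 1\{\mathcal R,\ Q\le4\Lambda A,\ r\le1\}\big](t_k,X_{t_k})\Big).$$
By (13) and Lemma B.3(3), each bracket has expectation at most $C\Lambda^4A$. ∎

Define a measure on codebooks $\mathbf c$, check times $t$, indices $i$ and points $y$ by
$$\mathsf m(d\mathbf c,t,i,dy)=\mathbb P(d\mathbf c)\,\mathsf m_{t,i}(dy),$$
$$\mathsf m_{t,i}(dy)=3Z_t\,\mathbf 1\{y\in\mathcal R',\ A\le q_i(t,y)\le d,\ |\zeta_i^*-S_t|\le\tfrac14\}\,\rho_0(y)\,dy.$$

**Lemma C.2.** *The measure $\mathsf m$ has mass at most $C\Lambda^9$. Apart from a part of negligible mass, the law of $(\mathbf c,\tau,\iota,X_\tau)$ is at most $\mathsf m$.*

*Proof.* First omit the condition $|\zeta_i^*-S_t|\le\frac14$. Domination then follows from Lemma C.1, $X_t\sim p_t$, and (13). By Lemma B.3(3), the pair $(t,i)$ has mass at most $C\Lambda^2\mu_iF_i(t)/A$. Summing gives $C\Lambda^9$. Pairs violating the omitted condition have negligible $F_i(t)$, and hence negligible total mass. ∎

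The density of $\mathsf m$ depends on the codebook only through $c_i$. Under $\mathsf m$, the other codewords are therefore still uniform and pairwise independent, given $(t,i,y,c_i)$.

### C.2. Bounds after a Leader Appears

Fix a starting triple $(\tau,i,y)$ allowed by $\mathsf m$. Define the one-codeword drift
$$\beta^i=\beta_0+\frac{q_i}{d+q_i}\,\bar u_i,$$
with the second term cut off radially outside $\mathcal R$. Consider
$$dY_t=\beta^i(\underline t,Y_{\underline t})\,dt+\sqrt{2\epsilon}\,dW_t,\qquad Y_\tau=y.\tag{14}$$
We treat the *continuous case* $\underline t=t$ and the *discrete case* $\underline t=\lfloor t\rfloor$ together. The process uses no codeword except $c_i$. Put
$$\theta_t=\frac{q_i}{d+q_i}(\underline t,Y_{\underline t}),\qquad\Gamma_t=d\int_\tau^t\theta_s\,ds.$$

**Lemma C.3.** *W.o.p., for all $t\in[\tau,\frac12]$,*

(a) *$|R(Y_t)-R(y)|\le\Lambda^{-3}$ and $|(\zeta_i(Y_t)-S_t)-(\zeta_i(y)-S_\tau)|\le\Lambda^{-1}$;*

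(b) *$q_i(t,Y_t)\ge\frac A2e^{\Gamma_t}$ and $\dot\Gamma_t\ge A/3$.*

*Proof.* Stop when either bound in (a) is attained or $q_i=A/2$. Until then, $Y\in\mathcal R$, $\zeta_i\in[n+\frac92,2n+8]$, and $\dot\Gamma\ge A/3$. By (10) and Gaussian concentration, w.o.p.,
$$\|Y_t-Y_{\underline t}\|\le C\Lambda(h+\epsilon)\sqrt d.$$

In this region, $R$ and $\zeta_i$ have gradients of norm at most $C\Lambda/\sqrt d$ and Hessians of operator norm at most $C\Lambda^2/d$. Moreover,
$$\nabla R\cdot\bar u_i=0,\qquad\nabla\zeta_i\cdot\bar u_i=V+O(\epsilon\Lambda^2).$$
Evaluating the gradients at $Y_t$ and the field at $Y_{\underline t}$ changes these products by at most $C\Lambda^4(h+\epsilon)$. In Itô's formula for $R$ and $\zeta_i$, the terms from $\beta_0$ and the Laplacian are $O(\epsilon\Lambda^2)$. The quadratic variations are $O(\epsilon\Lambda^2/d)$. Since $h,\epsilon\le\Lambda^{-10}$, we obtain w.o.p.
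$$R(Y_t)-R(y)=O(\Lambda^{-6}),\qquad\zeta_i(Y_t)-\zeta_i(y)=V\int_\tau^t\theta_s\,ds+O(\Lambda^{-6}).\tag{15}$$

In the same region, $\partial_\zeta\log q_i\ge0.9d-2\Lambda\ge d/2$, because $\chi_i$ is nondecreasing. Itô's formula and Lemma B.3(4) give
$$\log q_i(t,Y_t)\ge\log A+2\Gamma_t-C\Lambda^2\kappa(t-\tau)+\mathsf M_t,\qquad\langle\mathsf M\rangle_t\le C\Lambda^2\kappa(t-\tau).$$
By the exponential martingale inequality, $\mathsf M_t\ge-\frac12-\Lambda\langle\mathsf M\rangle_t$ for all $t$, except with probability $e^{-\Lambda}$. Also $C\Lambda^3\kappa(t-\tau)\le\Gamma_t$, since $A=\kappa\Lambda^4$. Thus $q_i\ge Ae^{\Gamma_t-1/2}>A/2$.

The clock $\Gamma$ reaches $\Lambda$ within time $3\Lambda/A$. One step later, $1-\theta$ is negligible. Hence $\int(1-\theta)\le C\Lambda/A\le C\Lambda^{-3}$. With (15), this strictly improves both bounds in (a). The process is therefore not stopped. ∎

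Let $T$ be the time at which $\Gamma_T=\Lambda$. Since $S_\tau\le2n+\frac{25}4$, we have $\tau\le\frac12-c$. So $T+h<\frac12$ w.o.p. Define
$$\mathcal E_{\rm comp}=\frac1{2\epsilon}\int_\tau^{1/2}\|\beta-\beta^i\|^2(\underline t,Y_{\underline t})\,dt.$$

**Lemma C.4.** *Averaging over the noise and the other codewords,*
$$\mathbb E\min(1,\sqrt{\mathcal E_{\rm comp}})\le\Lambda^C/\kappa,$$
*and $\mathbb E[1-\pi_i(\frac12,Y_{1/2})]$ is negligible.*

*Proof.* Work on the event of Lemma C.3, stopping the process if its bounds fail. Where $Q_{-i}\le e^{\Lambda/2}$, all $\zeta_j\le2n+8$. This is the only consequence of $Q\le e^\Lambda$ used in the proof of Lemma B.4. Its conclusions therefore hold, and give
$$\|\beta-\beta^i\|\le r+C\Lambda\sqrt d\,\frac{Q_{-i}}{d+q_i},\qquad1-\pi_i\le\frac{d+Q_{-i}+r}{q_i}.\tag{16}$$
Given the path, the other codewords remain uniform and pairwise independent. So the contribution of $r$ is negligible. By Lemma B.3(3), the event $Q_{-i}>e^{\Lambda/2}$ has negligible probability at each time; on it we use (10).

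After $T$ we have $q_i\ge e^\Lambda$. This proves the second claim. It also shows that times with $\underline t\ge T$ contribute negligibly to $\mathcal E_{\rm comp}$.

The remaining times have length at most $4\Lambda/A$. Put $Q^*=\sup_{[\tau,T]}Q_{-i}$. If $Q^*\le\kappa$, then by (16) these times contribute at most $C(Q^*/\kappa)^2$, apart from $r$.

Split $[\tau,T]$ at the times $\sigma_j$ when $\Gamma$ is a multiple of $\Lambda^{-6}$. There are $O(\Lambda^7)$ pieces. Each has length at most $3\Lambda^{-6}/A$, and Lemma B.5 applies to it with $\lambda=C\Lambda^{-5}$. Hence, w.o.p.,
$$Q^*\le2\sum_jQ_{-i}(\sigma_j,Y_{\sigma_j}).$$
The pairs $(\sigma_j,Y_{\sigma_j})$ do not depend on the other codewords. Lemma B.3(3) gives $\mathbb E\min(Q^*,\kappa)\le C\Lambda^{10}$, which proves the first claim. ∎

**Lemma C.5.** *Fix the codebook and a grid time $t_k\le\frac12$. Start the discrete case of (14) from $\sum_{\tau<t_k}\sum_i\mathsf m_{\tau,i}$, and restrict to the event in Lemma C.3(a). The resulting measure of $Y_{t_k}$ is at most*
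$$\frac{\Lambda^Cd}{\epsilon h}\,p_{t_k}.$$

*Proof.* Fix $(\tau,i)$. The starting measure, the dynamics, the event and $p_t^i$ are all invariant under orthogonal maps fixing $c_i$. It therefore suffices to compare laws of $(R,\zeta_i)$. Under $p^i_t$, this pair has density
$$\phi_t=\varrho(R)f(\zeta_i-S_t)$$
on $\mathcal R$. On the event (a), the bounds on $(\log\varrho)'$ and $(\log f)'$ give $\phi_{t_k}(Y_{t_k})\ge c\,\phi_\tau(y)$.

Given the previous state, $Y_{t_k}$ is Gaussian with covariance $2\epsilon hI_d$. Its coordinate along $c_i$ and its distance from that axis are independent. Each has density at most $C/\sqrt{\epsilon h}$. For the distance, this holds because a noncentral chi law is a mixture of central chi laws, whose densities are at most $1$. Changing variables, $(R,\zeta_i)$ has density at most $C\Lambda d/(\epsilon h)$ on $\mathcal R$.

The contribution of $(\tau,i)$ is thus at most
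$$\frac{C\Lambda d}{\epsilon h}\Big(\int\phi_\tau^{-1}\,d\mathsf m_{\tau,i}\Big)\,p^i_{t_k}.$$
Since $q_i\ge A$ on its support, $\mathsf m_{\tau,i}\le(3d\mu_i/A)\,p^i_\tau$. By Lemma B.3(2), this support has area at most $3\Lambda^3/d$ in the coordinates $(R,\zeta_i)$. The integral is therefore at most $9\Lambda^3\mu_i/A$. Sum over $i$ and the $O(A\Lambda^6)$ check times. ∎

### C.3. Proof of Theorem 4.3

Let $P$ be the law of (9). Let $P^{\rm c}$ and $P^{\rm d}$ follow (9) until $\tau$, and then follow (14) with $i=\iota$, in the continuous and discrete cases respectively. By Lemma C.2, the estimates of Lemmas C.3 and C.4 hold under these laws after multiplication by $C\Lambda^9$ and addition of a negligible term.

**The leader has nearly the correct law.** Lemmas B.1 and C.4 give $\mathbb E\,\mathrm{TV}(P,P^{\rm c})\le\Lambda^C/\kappa$. Draw an index from $\pi(\frac12,X_{1/2})$. Under $P$ its law is exactly $\mu$, for every codebook. Under $P^{\rm c}$ it equals $\iota$ w.o.p. The leader has the same law under all three processes. Hence
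$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(x^{(\iota)}\mid\mathbf c),\rho_1\big)\le\Lambda^C/\kappa.\tag{17}$$

**The estimate is accurate along $P^{\rm d}$.** Write $Y$ for this process, and put
$$\mathcal E_{\rm est}=\frac1{2\epsilon}\sum_{k<N}h_k\|\hat b_F-\beta\|^2(t_k,Y_{t_k}).$$
Restricted to $\{t_k\le\tau\}$, the law of $Y_{t_k}$ is at most $p_{t_k}$. On $\{t_k>\tau\}$, Lemmas C.2 and C.5 apply. So, apart from negligible mass, the joint law of $(\mathbf c,Y_{t_k})$ is at most
$$B\,\mathbb P(d\mathbf c)\,p_{t_k}(dy),\qquad B=\Lambda^CdN/\epsilon\le\Lambda^Cd^5.$$
Lemma A.1 and Assumption 4.2 give
$$\mathbb E\min(1,\mathcal E_{\rm est})\le\frac{CB}\epsilon(\varepsilon_{b_F}^2+d^{-20})+NBd^{-30}+O(e^{-c\Lambda})\le\Lambda^C\frac{dN}{\epsilon^2}\varepsilon_{b_F}^2+d^{-10}.\tag{18}$$

**The sampler is close to $P^{\rm d}$.** Interpolate (2) continuously on $[\frac14,\frac12]$, with drift $\hat b_F(\lfloor t\rfloor,\cdot)$ frozen at the last grid state. The energy $\mathcal E$ between this drift and that of $P^{\rm d}$ is at most $2(\mathcal E_{\rm disc}+\mathcal E_{\rm comp}+\mathcal E_{\rm est})$. Apply Lemmas B.1, C.1 and C.4 and the bound (18). The expected total variation between the two path laws, including initialization, is at most
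$$\Lambda^C\Big(\sqrt{\kappa h}+\frac1\kappa+\frac{\sqrt{dN}}\epsilon\,\varepsilon_{b_F}\Big).\tag{19}$$

**The last step returns the leader.** Apply the last step of (2) to $Y_{1/2}$. By (8), the result is
$$\sum_j\pi_jx^{(j)}+\frac\epsilon2\nabla\log p_{1/2}+\frac12(\hat b_F-\beta)+\sqrt\epsilon\,w,$$
with the functions evaluated at $(\frac12,Y_{1/2})$. We bound the four terms in turn.

- By Lemma C.4, the first is $x^{(\iota)}$ up to a negligible error, w.o.p.
- In the second, we may likewise replace $p_{1/2}$ by $p^\iota_{1/2}$. The vector $\nabla\log p^\iota_{1/2}(Y_{1/2})$ has norm at most $C\Lambda\sqrt d$ on $\mathcal R$. Under $\mathsf m$, averaged over the codeword, its law is rotation invariant. Its coordinates are therefore $O(\Lambda^2)$ w.o.p., and $\epsilon\Lambda^2=o(1)$.
- The third has norm at most $\sqrt\epsilon$ if $\mathcal E_{\rm est}\le1$.
- The coordinates of the fourth are at most $\Lambda^{-4}$ w.o.p.

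Rounding thus gives $x^{(\iota)}$, except with probability at most (18) plus a negligible term. Combining this with (17) and (19) proves the theorem. ∎

### C.4. Proof of Theorem 5.2

Choose two letters of $\mathcal A$, and let $\mathcal H\subset\mathcal A^d$ be the cube that they span. Put $L=\lfloor d/2\rfloor$ and $w=1/(2L)$. Draw independent uniform points $x_{jl}\in\mathcal H$ for $1\le j\le L$ and $1\le l\le2^j$. Call their set $\mathcal C$, and take
$$\rho_1=\tfrac12\mathrm{Unif}(\mathcal H)+w\sum_{j,l}2^{-j}\delta_{x_{jl}}.$$
Then $\rho_1(\mathcal C)\ge\frac12$. For any target, the drift is $b_F=\sum_x\rho_1(x)\rho^xb^x\big/\sum_x\rho_1(x)\rho^x$. Let $\bar\rho,\bar b$ be the density and drift for $\mathrm{Unif}(\mathcal H)$.

**The drift at a fixed point.** Fix the interpolant and $(t_k,y)$. For $x$ uniform on $\mathcal H$, put
$$\ell(x)=\rho^x/\bar\rho,\qquad u(x)=b^x-\bar b,\qquad\sigma=\mathbb E_x[\ell\|u\|],\qquad G(x)=\ell(x)(\|u(x)\|+\sigma).$$
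Then $\mathbb E\ell=1$, $\mathbb E[\ell u]=0$ and $\mathbb EG=2\sigma$. If $\sigma=0$, then $b_F=\bar b$ and the bounds below are trivial.

For a parameter $\theta>0$, call $x_{jl}$ *heavy* if $2^{-j}G(x_{jl})>\theta\sigma$, and *light* otherwise. Summing a geometric series,
$$\mathbb P(\text{some point is heavy})\le\mathbb E\sum_j2^j\mathbf 1\{2^j<G/(\theta\sigma)\}\le4/\theta.\tag{20}$$
Define
$$Z=\tfrac12+w\sum_{\rm light}2^{-j}\ell(x_{jl}),\qquad F=w\sum_{\rm light}2^{-j}\ell(x_{jl})u(x_{jl}),\qquad u_*=\frac{\mathbb EF}{\mathbb EZ}.$$
Since $\|\mathbb EF\|\le\sigma/2$ and $Z\ge\frac12$, we have $\|u_*\|\le\sigma$. The vector $F-u_*Z$ is centered. Independence and another geometric series give
$$\mathbb E\|F-u_*Z\|^2\le w^2\,\mathbb E\sum_j2^{-j}G^2\mathbf 1\{2^{-j}G\le\theta\sigma\}\le4w^2\theta\sigma^2.$$
When all points are light, $b_F=\bar b+F/Z$. Therefore
$$\mathbb E\big[\|b_F-\bar b-u_*\|^2;\ \text{all points are light}\big]\le16w^2\theta\sigma^2.\tag{21}$$

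**The estimate.** Set $\hat b_F=b_F$ where $\sigma\le2eD_k$, and $\hat b_F=\bar b$ elsewhere. Averaged over the points $x_{jl}$, the pair $(x_1,x_{t_k})$ has the law given by the uniform target. Under this law, $\|u\|_{L^p}\le2D_k$. Conditional Jensen gives the same bound for $\sigma$ and for $b_F-\bar b$. Thus $\mathbb P(\sigma>2eD_k)\le e^{-p}$. By Hölder's inequality, the squared error in Assumption 4.2 has mean at most $4e^{2-p}D^2$. For $p=\infty$, we have $\sigma\le2D_k$ everywhere by continuity, so $\hat b_F=b_F$.

**The sampler misses $\mathcal C$.** Run (2) with the drift $\bar b+u_*\mathbf 1\{\sigma\le2eD_k\}$. This run is independent of the points $x_{jl}$. Its rounded output lies in $\mathcal C$ with probability at most $2^{1-d/2}$, and (20) and (21) apply at each of its states. By Lemma B.1, its expected total variation from the run with $\hat b_F$ is at most
$$C\Big(\frac N\theta+wD\sqrt{\frac\theta\epsilon}\Big).$$
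Take $\theta$ to be a large constant multiple of $N$. If $N\le c\epsilon d^2/D^2$, this bound is at most $1/40$. Hence $\mathbb E\hat\rho(\mathcal C)\le1/20$.

Average over the interpolant if it is random. By Markov's inequality, some choice of the points has both $\mathbb E\hat\rho(\mathcal C)\le3/20$ and squared error at most $12e^{2-p}D^2\le100e^{-p}D^2$. For this target, $\mathbb E\,\mathrm{TV}(\rho_1,\hat\rho)\ge\frac12-\frac3{20}>\frac13$. ∎

### C.5. Proofs of Corollaries 5.1 and 5.3

In Corollary 5.1, the condition $\varepsilon\ge d^{-1/2}$ ensures that $N\le d^3$ and $\epsilon\le\log^{-20}d$. Theorem 4.3 gives the bound
$$(\log d)^C\big(2N^{-1/3}+d^{3/2}N^{1/6}\varepsilon_{b_F}\big).$$
This is at most $\varepsilon$ once $C_1$, and then $C_2$, is large enough.

For the upper bound in Corollary 5.3, take $N=\lceil\epsilon d\log^{C'}d\rceil$ with $C'$ large. The first two terms of Theorem 4.3 then sum to at most $\frac18$, and the third is $\tilde O(d^{-1/2})$. Lemma A.1 shows that our interpolant belongs to the class.

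For the lower bound, apply Theorem 5.2 with $D=\sqrt d\log^5d$ and $p=\log^2d$. Its estimate has error below $d^{-2}$, so $N^*\ge c\,\epsilon d/\log^{10}d$. ∎
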